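\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[margin=2.7cm,nohead]{geometry}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sol}{sol}
\newcommand{\R}{\mathbb R}
\newcommand{\LL}{\mathcal L}
\begin{document}
\title{Projecting in linear time onto the monotone extended second-order cone
under linear constraints of bounded rank}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ferreira, Gao and N\'emeth reduced the projection onto the monotone extended
second-order cone (MESOC) in $\R^{p+q}$, and onto its dual, to isotonic regression.
This paper treats the intersection of either cone with any number $N$ of half-spaces
whose normals span a space of dimension at most $k$. For every fixed $k$, the exact
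projection is reduced by $O(p+q+N)$ arithmetic operations and comparisons to an
algebraic problem of degree at most $2k+2$. The method is deterministic and needs no
constraint qualification. Both the order of the running time and the degree are
optimal. The projection is expressible by radicals for $k\le1$, and in general it is
not for $k\ge2$. An application to portfolio optimisation is included.
\end{abstract}

\section{Introduction}
This paper gives an exact linear-time method for projecting onto the monotone extended
second-order cone (MESOC)
\[
\LL_{p,q}:=\{(x,u)\in\R^p\times\R^q:~x_1\ge x_2\ge\cdots\ge x_p\ge\|u\|\}
\]
in the presence of additional linear constraints. The cone was introduced by Ferreira,
Gao and N\'emeth \cite{FGN}, following the treatment of a non-monotone cone in
\cite{FN}, and it was studied further in \cite{GNS}. The main theorem of \cite{FGN}
expresses the projections onto $\LL_{p,q}$ and its dual through isotonic regression.
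With the pool-adjacent-violators algorithm (PAVA) \cite{BC}, they cost $O(p+q)$
operations and one square root. However, the feasible set of the portfolio model in
\cite{FGN} is the intersection of the cone with a hyperplane. For this set the authors
propose Dykstra's iterative method, and they leave a direct adaptation of their
reduction for future study.

We obtain such a reduction for any system of $N$ linear inequalities of fixed rank
$k$. Arbitrary bounds on the coordinates of $x$, and sign and order constraints on $u$,
may be added without counting towards $k$. Theorem~\ref{th:main} decides feasibility
and finds the projection with $O(p+q+N)$ operations, up to solving an algebraic problem
of degree at most $2k+2$. The setting of \cite{FGN} is $k=0$, and a hyperplane leads to
a quartic equation. Theorem~\ref{th:sharp} shows that the degree $2k+2$ is attained for
every $k$.

The closest results with side constraints that we know of concern the polyhedral
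monotone cone and a single hyperplane. Davis \cite{Davis} projects in $O(p\log p)$ time
when the point and the normal are sorted and nonnegative, and Li and Li \cite{LiLi} give
a finite Newton method for that problem. Roth and Cui \cite{RC} obtain $O(p)$ for a
sorted point and the normal $(1,\dots,1,0,\dots,0)$. Recently Wu and Ding \cite{WD}
allowed bounds and an arbitrary normal. Their root-finding method spends $O(p)$
operations per iteration, and its iteration bound depends on the data and on a
tolerance.

We use several known ideas. The multidimensional search of Megiddo \cite{Meg} and Dyer
\cite{Dyer} solves linear programs in fixed dimension in linear time. Megiddo and Tamir
\cite{MT} applied it to separable quadratic programs with a fixed number of equations.
For nonseparable problems, general parametric search \cite{NPT,AF} handles a fixed
number of side constraints, but it loses more than a constant factor. Avoiding this loss
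by making the tests cheaper as the search advances goes back to Frederickson; see
\cite{FZ}, and \cite{FB} for several parameters. Our merging step is a version, with
bounds, of the search for the bridge between two convex hulls \cite{OvL}, and our last
step is a secular equation as in trust region problems \cite{More}. The difficulties
specific to our problem are that the order constraints couple all coordinates, that the
number of side constraints is unbounded, and that Lagrange multipliers need not exist.
We meet them by searching in primal and dual variables simultaneously, for the solution
of a variational inequality with an arbitrarily small regularisation parameter.

The paper is organised as follows. Section~\ref{sec:pre} collects notation and quoted
results. Section~\ref{sec:set} defines the constrained cone and its regularised
optimality conditions. Section~\ref{sec:pool} shows how to pool data that depend on an
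unknown parameter. The projection theorem and its sharpness are proved in
Section~\ref{sec:proj}. Section~\ref{sec:app} returns to the portfolio model, and
Section~\ref{sec:fin} discusses the limits of the method.

\section{Preliminaries}\label{sec:pre}
We write $P_Z$ for the projection onto a nonempty closed convex set $Z$, $e^i$ for the
canonical unit vectors, $e$ for the vector of ones, and $t^+:=\max(t,0)$. The symbols
$\vee$ and $\wedge$ denote the coordinatewise maximum and minimum. For a closed convex
cone $K$ with dual $K^*$, Moreau's decomposition \cite{Moreau} gives
\begin{equation}\label{eq:moreau}
c=P_K(c)-P_{K^*}(-c),\qquad \langle c,P_K(c)\rangle=\|P_K(c)\|^2 .
\end{equation}
Let $\R^p_{\ge}:=\{x:x_1\ge\dots\ge x_p\}$ and $\R^p_{\ge+}:=\R^p_\ge\cap\R^p_+$. By
\cite{FGN}, the dual of the MESOC is
\begin{equation}\label{eq:dual}
\LL_{p,q}^*=\{(x,u):~x\in(\R^p_{\ge+})^*,~\|u\|\le\langle e,x\rangle\}.
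\end{equation}
If a map $F$ is continuous and strongly monotone on a nonempty closed convex set $R$,
then exactly one $\theta\in R$ satisfies $\langle F(\theta),\theta'-\theta\rangle\ge0$
for all $\theta'\in R$; see \cite[Theorem~2.3.3]{FP}. We denote it by $\sol(F,R)$.

An \emph{operation} is an addition, subtraction, multiplication, division or comparison
of real numbers, or a step of index and memory handling. Root extractions are counted
separately. A \emph{sign} is one of $-,0,+$. We need the following two theorems, due to
Megiddo \cite{Meg} and Renegar \cite{Ren}, respectively.

\begin{theorem}\label{th:meg}
For every $d$ there are constants $n_d$ and $\delta_d>0$ with the following property.
Suppose that an oracle returns the sign of any affine function at an unknown point of
$\R^d$. Given $M$ affine functions, a deterministic algorithm finds the signs of at
least $\delta_dM$ of them at this point, using at most $n_d$ oracle calls and $O(M)$
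further operations.
\end{theorem}

\begin{theorem}\label{th:ren}
Consider first-order sentences over $\R$ with a bounded number of quantified variables,
built from polynomials of bounded degree with real coefficients. A sentence of length
$s$ can be decided deterministically with $s^{O(1)}$ operations.
\end{theorem}

\section{The monotone extended second-order cone with side constraints}\label{sec:set}
In this section we define the sets onto which we project. A \emph{chain set} is a set
\begin{equation}\label{eq:chain}
D=\{x\in\R^n:~\alpha_i\le x_i\le\beta_i~(1\le i\le n),\quad
x_i\ge x_{i+1}~(i\in\mathcal E)\},
\end{equation}
where $\mathcal E\subseteq\{1,\dots,n-1\}$, $\alpha_i\in\R\cup\{-\infty\}$ and
$\beta_i\in\R\cup\{+\infty\}$. It is a \emph{chain cone} if all its finite bounds are
$0$. Products of chain sets are chain sets. By one backward and one forward pass we can
arrange, without changing $D$, that $\alpha_i\ge\alpha_{i+1}$ and
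$\beta_i\ge\beta_{i+1}$ for $i\in\mathcal E$. We always assume this. Then $D$ is
nonempty if and only if $\alpha\le\beta$, in which case it contains
$\alpha\vee(0\wedge\beta)$.

Let $X\subseteq\R^p$ be a nonempty chain set or the dual of a chain cone, and let
$K\subseteq\R^q$ be a chain cone. Given $g\in\R^p$, $A\in\R^{k\times p}$,
$B\in\R^{k\times q}$, $C\in\R^{N\times k}$ and $b\in\R^N$, put
\begin{equation}\label{eq:S}
S:=\{(x,u)\in X\times K:~\|u\|\le\langle g,x\rangle,\quad C(Ax+Bu)\le b\}.
\end{equation}

\begin{remark}\label{re:cases}
Let $K=\R^q$. The choice $(X,g)=(\R^p_\ge,e^p)$ gives the intersection of $\LL_{p,q}$
with a polyhedron, and bounds on $x$ can be included in $X$. By \eqref{eq:dual}, the
choice $(X,g)=((\R^p_{\ge+})^*,e)$ gives the intersection of $\LL_{p,q}^*$ with a
polyhedron. Every system of linear equations and inequalities of rank at most $k$ has
the form used in \eqref{eq:S}. If its full matrix is given, then for fixed $k$ Gaussian
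elimination finds the factors in time linear in the size of that matrix.
\end{remark}

Fix the point $(z,w)\in\R^p\times\R^q$ to be projected. For the rest of this section,
$X$ may be any nonempty closed convex set, and $K\subseteq\R^q$ and
$\Omega\subseteq\R^N$ may be any closed convex cones. Define
\[
S(X,K,\Omega):=\{(x,u)\in X\times K:~\|u\|\le\langle g,x\rangle,\quad
P_\Omega(C(Ax+Bu)-b)=0\},
\]
so that $S=S(X,K,\R^N_+)$. For
$\theta=(y,\lambda,\nu)\in R_0:=\R^k\times\R^k\times\R_+$ let
\begin{equation}\label{eq:xvp}
x:=P_X(z-A^\top\lambda+\nu g),\quad v:=P_K(w-B^\top\lambda),\quad
\pi:=P_\Omega(Cy-b),\quad u:=(\|v\|-\nu)^+\frac{v}{\|v\|},
\end{equation}
with $u:=0$ if $v=0$. For $\varepsilon>0$ let
\begin{equation}\label{eq:F}
F_\varepsilon(\theta):=\bigl(\varepsilon^{-1}C^\top\pi-\lambda,~~y-Ax-Bu,~~
\langle g,x\rangle-\|u\|\bigr)+\varepsilon\theta .
\end{equation}

\begin{proposition}\label{pr:reg}
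The map $F_\varepsilon$ is continuous and strongly monotone on $R_0$. Let
$x_\varepsilon,u_\varepsilon,y_\varepsilon$ correspond to
$\theta_\varepsilon:=\sol(F_\varepsilon,R_0)$. If $S(X,K,\Omega)$ is nonempty and
$(\bar x,\bar u)$ is the projection of $(z,w)$ onto it, then
$(x_\varepsilon,u_\varepsilon,y_\varepsilon)\to(\bar x,\bar u,A\bar x+B\bar u)$ as
$\varepsilon\downarrow0$.
\end{proposition}

\begin{proof}
Continuity is clear. Put $f(x,u):=\frac12\|x-z\|^2+\frac12\|u-w\|^2$. The pair $(x,u)$
in \eqref{eq:xvp} minimises
\begin{equation}\label{eq:lag}
f(x,u)+\langle\lambda,Ax+Bu\rangle+\nu(\|u\|-\langle g,x\rangle)
\end{equation}
over $X\times K$. For $x$ this follows by completing the square. For $u$, note that by
\eqref{eq:moreau} every $u'\in K$ satisfies
$\langle w-B^\top\lambda,u'\rangle\le\langle v,u'\rangle\le\|v\|\|u'\|$, with equality
on the ray through $v$. Thus it remains to minimise $\frac12t^2+(\nu-\|v\|)t$ over
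$t=\|u'\|\ge0$.

Adding the inequalities that express this minimality at two parameters $\theta,\theta'$
shows that $(\lambda,\nu)\mapsto(-Ax-Bu,\langle g,x\rangle-\|u\|)$ is monotone. The map
$y\mapsto C^\top\pi$ is the gradient of the convex function
$\frac12\|P_\Omega(Cy-b)\|^2$, and the map $\theta\mapsto(-\lambda,y,0)$ is
skew-symmetric. Hence $F_\varepsilon$ is strongly monotone with modulus $\varepsilon$.

At $\theta_\varepsilon$, omitting subscripts, we have
\[
\lambda=\varepsilon^{-1}C^\top\pi+\varepsilon y,\qquad
\varepsilon\lambda=Ax+Bu-y,\qquad
\varepsilon\nu=(\|u\|-\langle g,x\rangle)^+ .
\]
By the first equation, $y$ minimises
$\frac1{2\varepsilon}\|P_\Omega(Cy-b)\|^2+\frac\varepsilon2\|y\|^2-\langle\lambda,y\rangle$.
Compare $y$ with $\bar y:=A\bar x+B\bar u$ in this function, compare $(x,u)$ with
$(\bar x,\bar u)$ in \eqref{eq:lag}, and add. The other two equations then give
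\[
f(x,u)+\frac1\varepsilon\Bigl(\|Ax+Bu-y\|^2+\bigl((\|u\|-\langle g,x\rangle)^+\bigr)^2
+\tfrac12\|\pi\|^2\Bigr)\le f(\bar x,\bar u)+\frac\varepsilon2\|\bar y\|^2 .
\]
As $\varepsilon\downarrow0$, the pairs $(x,u)$ therefore stay bounded and the three
terms in parentheses tend to $0$. Every limit point of $(x,u)$ lies in $S(X,K,\Omega)$
and has value at most $f(\bar x,\bar u)$, so it equals $(\bar x,\bar u)$. Consequently
$y\to\bar y$.
\end{proof}

\section{Pooling at an unknown parameter}\label{sec:pool}
We now determine which coordinates are pooled in \eqref{eq:xvp} at
$\theta_\varepsilon$, without computing $\theta_\varepsilon$. Let $D$ be a nonempty
chain set as in \eqref{eq:chain}. For an interval of indices $I$, let $D_I\subseteq\R^I$
be defined by the constraints that involve only indices in $I$. Cutting
$\{1,\dots,n\}$ after each $i\notin\mathcal E$ divides it into \emph{runs}, and
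projections onto $D_I$ split over the runs.

The first lemma says that joining two solutions creates at most one new pool. Its first
step is the analogue, with bounds, of the truncation formula of \cite{NN}.

\begin{lemma}\label{le:merge}
Let $I,J$ be intervals in one run with $\max I=m$ and $\min J=m+1$. For $c\in\R^n$ let
$x'=P_{D_I}(c_I)$, $x''=P_{D_J}(c_J)$ and $x=P_{D_{I\cup J}}(c_{I\cup J})$. If
$x'_m\ge x''_{m+1}$, then $x=(x',x'')$. Otherwise the following statements hold.
\begin{itemize}
\item[(i)] The function
$h(\tau):=\frac12\|x'\vee\tau e-c_I\|^2+\frac12\|x''\wedge\tau e-c_J\|^2$ is convex on
$[\alpha_{m+1},\beta_m]\cap\R$ and has a unique minimiser $\tau^*$ there.
\item[(ii)] The set $G:=\{i\in I:x'_i\le\tau^*\}\cup\{i\in J:x''_i\ge\tau^*\}$ is an
interval containing $m$ and $m+1$. The vector $x$ equals $\tau^*$ on $G$ and agrees with
$(x',x'')$ elsewhere.
\item[(iii)] The number $\tau^*$ is the point of $[\alpha_{\min G},\beta_{\max G}]$
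nearest to the mean of $c$ on $G$.
\end{itemize}
\end{lemma}

\begin{proof}
The first assertion is clear, so let $x'_m<x''_{m+1}$. For $\tau\le\beta_m$ we claim
that $y':=x'\vee\tau e$ equals the projection $y$ of $c_I$ onto
$\{y\in D_I:y\ge\tau e\}$. Note that $y'$ belongs to this set. Put
$f:=\frac12\|\cdot-c_I\|^2$. The set $D_I$ is closed under $\vee$ and $\wedge$, and
$f(x'\vee y)+f(x'\wedge y)=f(x')+f(y)$. Since $f(x'\wedge y)\ge f(x')$, uniqueness of
$y$ gives $x'\vee y=y$. Hence $\delta:=y-y'\ge0$. The vector
$x'+\delta=y+(x'\wedge\tau e)-\tau e$ is nonincreasing and lies between $x'$ and $y$,
so it belongs to $D_I$. Therefore
\[
\langle y'-c_I,\delta\rangle\ge\langle x'-c_I,\delta\rangle\ge0 .
\]
This gives $f(y)\ge f(y')$ and proves the claim. Symmetrically, for
$\tau\ge\alpha_{m+1}$ the projection of $c_J$ onto $\{y\in D_J:y\le\tau e\}$ is
$x''\wedge\tau e$.

Thus, for $\alpha_{m+1}\le\tau\le\beta_m$, the value $h(\tau)$ is the minimum of
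$\frac12\|y-c_{I\cup J}\|^2$ over $y\in D_{I\cup J}$ with $y_m\ge\tau\ge y_{m+1}$. So
$h$ is convex there, and its minimisers are the points of $[x_{m+1},x_m]$. If
$x_m>x_{m+1}$, then $x$ would be a local, hence global, minimiser over $D_I\times D_J$,
contrary to $x'_m<x''_{m+1}$. Hence $\tau^*=x_m=x_{m+1}$ and
$x=(x'\vee\tau^*e,x''\wedge\tau^*e)$. This proves (i) and (ii), with
$G=\{i:x_i=\tau^*\}$. Finally, a small change of the common value on $G$ within
$[\alpha_{\min G},\beta_{\max G}]$ preserves feasibility, which gives (iii).
\end{proof}

A \emph{pattern} on $I$ is a partition of $I$ into intervals, called \emph{blocks}, each
contained in a run. Every block is labelled either as free or by a finite bound of one
of its indices. The pattern defines the affine space $V\subseteq\R^I$ of vectors that
are constant on each block and equal to the label on each block that is not free. The
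map $P_V$ takes means on the free blocks and inserts the labels on the others.

From now on $c:\R^d\to\R^n$ is an affine map, $W\in\R^{d'\times n}$ has columns $W_i$,
and $d,d'$ are fixed. A pattern is \emph{valid at} $\theta$ if
$P_{D_I}(c_I(\theta))=P_V(c_I(\theta))$. By continuity, this is a closed condition on
$\theta$. We compute the partial sums of the affine functions $c_i$ and of the vectors
$W_i$, and the ends of the run of each index, with $O(n)$ operations. Afterwards a sum
of the $c_i$ or of the $W_i$ over an interval costs $O(1)$.

Patterns are stored in binary trees. Each node represents an interval $I$ with a
pattern, and hence affine functions $\hat x_i(\theta):=P_V(c_I(\theta))_i$. A leaf
represents one index, which forms a block $G$. The interval of an inner node is the
union of the adjacent intervals of its children. Its pattern is the union of their
patterns, in which some consecutive blocks, including the two at the junction, may have
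been replaced by one block $G$. The node stores $I$, the block $G$ with its label, and
the affine maps $\sum_{i\in I}W_i\hat x_i$ (the \emph{total}) and
$\sum_{i\in I,\,i<\min G}W_i\hat x_i$.

In a tree of height $j$, any $\hat x_i$ and any partial sum
$\sum_{i'\le i}W_{i'}\hat x_{i'}$ are found with $O(j+1)$ operations. Indeed, for
$i\in G$ the stored data suffice. Otherwise we descend to the child containing $i$. If
this is the right child, we add to its partial sum the total of the node minus the total
of that child. It follows that a new root can be built with $O(j+1)$ operations once $G$
and its label are known. Existing nodes are never changed. The blocks of the pattern of
the root are the maximal sets $G$ stored in the tree, and they can be listed with
$O(|I|)$ operations.

A \emph{segment} is an interval with such a tree. We also admit a single index without a
tree as a segment, which has height $0$ and is regarded as valid everywhere.

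\begin{lemma}\label{le:proc}
There is a deterministic procedure, using $\theta$ only through sign tests of affine
functions, with the following property. Given two adjacent segments of height at most
$j$ that are valid at $\theta$, it makes $O((j+1)^2)$ tests and $O((j+1)^3)$ operations,
and it returns a tree for their union that has height at most $j+1$ and is valid at
$\theta$.
\end{lemma}

\begin{proof}
An index $i$ without a tree is first made into a leaf by comparing $c_i(\theta)$ with
$\alpha_i$ and $\beta_i$. Let $m$ be the last index of the left segment. If
$m\notin\mathcal E$, no new block is needed. Otherwise apply Lemma~\ref{le:merge} to the
parts $I,J$ of the two segments that lie in the run of $m$. The trees give each $x'_i$
and $x''_i$ as an affine function of $\theta$, so one test decides whether
$x'_m\ge x''_{m+1}$. If so, again no new block is needed.

Otherwise, we can compare $\tau^*$ with the value $\sigma$ of any given affine function
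as follows. Two tests settle the case $\sigma\notin[\alpha_{m+1},\beta_m]$. For $\sigma$
in this interval, $\tau^*>\sigma$ holds if and only if $\sigma<\beta_m$ and
$h'_+(\sigma)<0$, while $\tau^*<\sigma$ holds if and only if $\sigma>\alpha_{m+1}$ and
$h'_-(\sigma)>0$. Here
\begin{align*}
h'_+(\sigma)&=\sum_{i\in I,\ x'_i\le\sigma}(\sigma-c_i)
+\sum_{i\in J,\ x''_i>\sigma}(\sigma-c_i),\\
h'_-(\sigma)&=\sum_{i\in I,\ x'_i<\sigma}(\sigma-c_i)
+\sum_{i\in J,\ x''_i\ge\sigma}(\sigma-c_i).
\end{align*}
Since $x',x''$ are nonincreasing and $|I|,|J|\le2^j$, the ranges of summation are
intervals that binary search finds with $O(j+1)$ tests. Both derivatives are then known
affine functions, and two more tests finish the comparison.

Binary searches over the values $\sigma=x'_i$ and $\sigma=x''_i$ find $G$ with $O(j+1)$
such comparisons. The set $G$ is a union of old blocks, because $x'$ and $x''$ are
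constant on blocks. By Lemma~\ref{le:merge}(iii), two more tests give its label. Each
test is prepared with $O(j+1)$ operations.
\end{proof}

In the next proposition the merges are performed at a point that is known only
implicitly. The phrase ``for small $\varepsilon$'' means for all $\varepsilon$ in some
interval $(0,\varepsilon_0)$. No numerical value of $\varepsilon$ is ever used.

\begin{proposition}\label{pr:search}
Fix $d$, $d'$, a nonempty polyhedron $R_0\subseteq\R^d$ and a semialgebraic map
$\Gamma:(0,\infty)\times\R^d\times\R^{d'}\to\R^d$. Let $D,c,W$ be as above and let
$s_0:\R^d\to\R^{d'}$ be affine. Suppose that, for every $\varepsilon>0$, the map
\[
F_\varepsilon(\theta)=\Gamma\bigl(\varepsilon,\theta,WP_D(c(\theta))+s_0(\theta)\bigr)
\]
is continuous and strongly monotone on $R_0$. Then $O(n)$ operations suffice to find a
pattern on $\{1,\dots,n\}$ that is valid at $\sol(F_\varepsilon,R_0)$ for small
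$\varepsilon$.
\end{proposition}

\begin{proof}
By adding a dummy coordinate we may assume $n\ge2$. For a nonempty polyhedron
$R\subseteq R_0$ write $\theta_R=\theta_R(\varepsilon):=\sol(F_\varepsilon,R)$. This is
a semialgebraic function of $\varepsilon$. Hence, for each affine function $\ell$, the
sign of $\ell(\theta_R)$ is constant for small $\varepsilon$.

Put $\kappa:=5/6$. A \emph{state of stage $j$} consists of a nonempty polyhedron
$R\subseteq R_0$ and a partition of $\{1,\dots,n\}$ into at most $\kappa^jn$ segments of
height at most $j$, all valid at every point of $R$. By induction on $\dim R$ we define
a procedure \textsc{Solve}. From such a state it produces a state with a single segment
and a polyhedron $R'\subseteq R$ such that $\theta_{R'}=\theta_R$ for small
$\varepsilon$. Applied to $R_0$ and the $n$ single indices, it yields the required
pattern.

\medskip\noindent\emph{Step 1: the oracle.}
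Given a state and an affine function $\ell$, we find the sign of $\ell(\theta_R)$ for
small $\varepsilon$. By Theorem~\ref{th:ren} we first check whether $\ell$ has constant
sign on $R$, and if so we return that sign. Otherwise $H:=R\cap\{\ell=0\}$ is nonempty
and $\dim H<\dim R$. With the same segments, $H$ forms a state of the same stage. We
apply \textsc{Solve} to it and obtain a polyhedron $H'$ and a single tree. This call
builds its own lists and nodes, so it leaves the given state intact.

Let $s$ be the sum of $s_0$ and the total of this tree. On $H'$ we have
$F_\varepsilon(\theta)=\Gamma(\varepsilon,\theta,s(\theta))$. For small $\varepsilon$,
the point $\theta_H=\theta_{H'}$ and the vector $F_\varepsilon(\theta_H)$ are therefore
defined by a first-order formula that involves only $\varepsilon$, $\Gamma$, $s$ and the
constraints of $H'$. Consider the convex set
\[
Z_\varepsilon:=\{\theta\in R:~\langle F_\varepsilon(\theta_H),\theta-\theta_H\rangle<0\}.
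\]
It is disjoint from $H$, so $\ell$ has a constant nonzero sign on it if it is nonempty.
If $\ell(\theta_R)=0$, then $\theta_R=\theta_H$ and $Z_\varepsilon$ is empty. If
$\ell(\theta_R)\ne0$, strong monotonicity gives
\[
\langle F_\varepsilon(\theta_H),\theta_R-\theta_H\rangle<
\langle F_\varepsilon(\theta_R),\theta_R-\theta_H\rangle\le0,
\]
so $\theta_R\in Z_\varepsilon$. Thus $\pm\ell(\theta_R)>0$ if and only if $\pm\ell$ is
positive somewhere on $Z_\varepsilon$. That this holds for small $\varepsilon$ is a
sentence with boundedly many variables and bounded degrees. Its length is linear in the
number of constraints of $R$ and $H'$, and Theorem~\ref{th:ren} decides it.

\medskip\noindent\emph{Step 2: a round.}
Suppose that a state of stage $j$ has $M\ge2$ segments. Form
$M_0:=\lfloor M/2\rfloor$ disjoint pairs of adjacent segments, and start the procedure
of Lemma~\ref{le:proc} on each pair. Every unfinished procedure waits for one sign test.
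Apply Theorem~\ref{th:meg} to the waiting tests, with the oracle of Step~1, and advance
each procedure whose test was answered. Repeat this until at least $M_0/2$ procedures
have finished. Keep their results, and leave the other pairs unmerged.

Let $R^\circ$ be the set of points of $R$ at which all functions submitted to the oracle
have the reported signs. At every moment $R^\circ$ contains $\theta_R$ for small
$\varepsilon$. For each $\theta\in R^\circ$, the round is a correct execution with
$\theta$ as the unknown point. Hence the new segments are valid on $R^\circ$, and so on
its closure $R'$. As $R^\circ$ is nonempty, $R'$ is the polyhedron obtained by making
the strict inequalities weak. Since $\theta_R\in R'\subseteq R$, we have
$\theta_{R'}=\theta_R$ for small $\varepsilon$. At most $M-M_0/2\le\kappa M$ segments
remain, so we have a state of stage $j+1$. The procedure \textsc{Solve} performs rounds
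until one segment is left.

\medskip\noindent\emph{Step 3: the cost.}
In a round of stage $j$, every application of Theorem~\ref{th:meg} answers at least
$\delta_dM_0/2$ tests, out of $O(M_0(j+1)^2)$ in all. So the round makes $O((j+1)^2)$
oracle calls and $O(\kappa^jn(j+1)^3)$ other operations.

A state of stage $j$, at any depth of the recursion, arises from the initial state by
$j$ rounds and at most $d$ intersections with hyperplanes. Its polyhedron therefore has
$O((j+1)^3)$ constraints. By Theorem~\ref{th:ren}, there is a constant $a\ge3$ such that
each sentence of Step~1 costs $O((i+1)^a)$, where $i$ is the largest stage of a
polyhedron occurring in it. We charge the sentences involving $H'$ to the call of
\textsc{Solve} that produced $H'$. Every stage $i$ that occurs satisfies
$\kappa^in\ge1$, so this cost is also $O(\kappa^in(i+1)^a)$.

Let $t_r(j)$ be the largest cost, including this charge, of a call that starts at stage
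$j$ with $\dim R\le r$. Put $t_r(j):=0$ if there is no such call, in particular for
$r=-1$. We have shown that
\[
t_r(j)\le\mathrm{const}\cdot\sum_{i\ge j}(i+1)^2
\bigl(\kappa^in(i+1)^a+t_{r-1}(i)\bigr).
\]
Since $i+1\le(j+1)(i-j+1)$ for $i\ge j$, we have
$\sum_{i\ge j}\kappa^i(i+1)^{a'}=O(\kappa^j(j+1)^{a'})$ for each fixed $a'\ge0$.
Induction on $r$ gives $t_r(j)=O(\kappa^jn(j+1)^{a+2r+2})$. In particular,
$t_d(0)=O(n)$.
\end{proof}

\section{Projection onto the constrained cone}\label{sec:proj}
We return to the set $S$ in \eqref{eq:S}. Throughout this section $k$ is fixed, and the
implied constants depend only on $k$. The first lemma removes all linear inequalities.

\begin{lemma}\label{le:red}
With $O(p+q+N)$ operations one can find an affine subspace $V\subseteq\R^p$, a linear
subspace $U\subseteq\R^q$ and a set $\mathcal A\subseteq\{1,\dots,N\}$ with the
following properties. The maps $P_V$ and $P_U$ can be evaluated with $O(p+q)$
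operations. The set
\[
S':=\{(x,u)\in V\times U:~\|u\|\le\langle g,x\rangle,\quad
(C(Ax+Bu))_i=b_i~~(i\in\mathcal A)\}
\]
is empty if and only if $S$ is empty, and otherwise $P_{S'}(z,w)=P_S(z,w)$.
\end{lemma}

\begin{proof}
Consider \eqref{eq:xvp} and \eqref{eq:F} with $\Omega=\R^N_+$. By \eqref{eq:moreau},
$\|v\|^2=\langle w,v\rangle-\langle\lambda,Bv\rangle$. Hence $F_\varepsilon(\theta)$ is
a semialgebraic function, depending only on $k$, of $\varepsilon$, $\theta$ and
\[
W(x,v,\pi):=(Ax,\langle g,x\rangle,Bv,\langle w,v\rangle,C^\top\pi)\in\R^{3k+2}.
\]
Put $c^1(\theta):=z-A^\top\lambda+\nu g$. If $X$ is a chain set, take
\[
D:=X\times K\times\R^N_+,\qquad c(\theta):=(c^1(\theta),\,w-B^\top\lambda,\,Cy-b),
\qquad s_0:=0 .
\]
If $X=X_0^*$ for a chain cone $X_0$, then $x=c^1+P_{X_0}(-c^1)$ by \eqref{eq:moreau}. In
this case replace $X$ by $X_0$ in $D$ and $c^1$ by $-c^1$ in $c$, and take
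$s_0:=W(c^1,0,0)$.

By Propositions~\ref{pr:reg} and~\ref{pr:search}, we obtain a pattern that is valid at
$\theta_\varepsilon$ for small $\varepsilon$. Its affine space is a product
$V_0\times U\times\Omega'$, in which the factors belonging to cones are linear. In
particular, $\Omega'=\{\pi:\pi_i=0\text{ for }i\notin\mathcal A\}$ for some
$\mathcal A$. Put $V:=V_0$ in the first case and $V:=V_0^\perp$ in the second. Then
$S'=S(V,U,\Omega')$.

For small $\varepsilon$, the vectors in \eqref{eq:xvp} at $\theta_\varepsilon$ do not
change when $(X,K,\R^N_+)$ is replaced by $(V,U,\Omega')$. So $\theta_\varepsilon$ also
solves the variational inequality of the second triple. Suppose that one of $S,S'$ is
nonempty. By Proposition~\ref{pr:reg}, $(x_\varepsilon,u_\varepsilon)$ tends to the
projection $(\bar x,\bar u)$ onto that set, and $y_\varepsilon\to A\bar x+B\bar u$.
Passing to the limit in
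\[
(x_\varepsilon,u_\varepsilon)\in(X\times K)\cap(V\times U),\qquad
P_{\R^N_+}(Cy_\varepsilon-b)=P_{\Omega'}(Cy_\varepsilon-b)
\]
shows that $(\bar x,\bar u)\in S\cap S'$. Hence both sets are nonempty, and by
Proposition~\ref{pr:reg} both projections equal $(\bar x,\bar u)$.
\end{proof}

We can now prove the main result. A \emph{root extraction of degree $r$} returns a real
root, specified by its position in increasing order, of a given nonzero polynomial of
degree at most $r$.

\begin{theorem}\label{th:main}
Fix $k\ge0$. Let $S$ be as in \eqref{eq:S}; in particular, $S$ may be the intersection
of $\LL_{p,q}$ or $\LL_{p,q}^*$ with $N$ half-spaces whose normals span a space of
dimension at most $k$. For $(z,w)\in\R^p\times\R^q$ the following statements hold.
\begin{itemize}
\item[(1)] A deterministic algorithm decides with $O(p+q+N)$ operations whether $S$ is
empty.
\item[(2)] If $S$ is nonempty, the algorithm computes $P_S(z,w)$ exactly with $O(p+q+N)$
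operations and, in addition, at most either one root extraction of degree $2k+2$, or one
of degree $k+1$ followed by one square root.
\item[(3)] The coordinates of $P_S(z,w)$ generate an extension of degree at most $2k+2$
of the field generated by the data. For $k\le1$ they are expressible by radicals.
\end{itemize}
\end{theorem}

\begin{proof}
By Lemma~\ref{le:red} we may work with $S'$. We first reduce it to bounded size.
Gaussian elimination on $(Cy)_i=b_i$, $i\in\mathcal A$, takes $O(N)$ operations. It
either shows that $S'$ is empty or leaves at most $k$ equations.

Let $V_1$ be spanned by the projections of $g$ and of the rows of $A$ onto the direction
space of $V$. Let $U_1$ be spanned by the projections of $w$ and of the rows of $B$ onto
$U$. The orthogonal projection of $V\times U$ onto $(P_V(z)+V_1)\times U_1$ preserves
$Ax$, $\langle g,x\rangle$ and $Bu$, and it does not increase $\|u\|$. It fixes
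$(P_V(z),P_U(w))$, so it does not increase the distance to $(z,w)$ either. We may
therefore replace $V$ by $P_V(z)+V_1$ and $U$ by $U_1$, so that
\[
\dim V\le k+1,\qquad \dim U\le k+1 .
\]
Orthogonal, unnormalised bases of $V_1$ and $U_1$ are found with $O(p+q)$ operations. In
these bases the problem has bounded size, and Theorem~\ref{th:ren} proves (1).

To prove (2), let $E$ be the affine space of points of $V\times U$ that satisfy the
linear equations of $S'$. Let $E_0$ be its direction space, and put $\Pi:=P_{E_0}$ and
$\zeta:=P_E(z,w)$. We seek $\xi^*=(x^*,u^*):=P_{S'}(z,w)=P_{S'}(\zeta)$. For $\xi=(x,u)$
define a symmetric map $Q$ and a quadratic form $\varphi$ by
\[
Q\xi:=(-\langle g,x\rangle g,\,u),\qquad
\varphi(\xi):=\langle Q\xi,\xi\rangle=\|u\|^2-\langle g,x\rangle^2 .
\]
If $\zeta\in S'$, then $\xi^*=\zeta$. Otherwise $\|u^*\|=\langle g,x^*\rangle$, and we
distinguish three cases.

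\medskip\noindent\emph{Case 1: $u^*=0$.}
Then $\xi^*$ is the projection of $\zeta$ onto the affine subset
$\{\xi\in E:u=0,~\langle g,x\rangle=0\}$ of $S'$. No root is needed.

\medskip\noindent\emph{Case 2: $u^*\ne0$ and $\Pi Q\xi^*=0$.}
On the affine space $Z:=\{\xi\in E:\Pi Q\xi=0\}$ we have
$\varphi(\xi)=\varphi(\xi^*)+\langle Q(\xi+\xi^*),\xi-\xi^*\rangle=0$. Since
$\langle g,x^*\rangle>0$, the points of $Z$ near $\xi^*$ lie in $S'$. Hence
$\xi^*=P_Z(\zeta)$, and again no root is needed.

\medskip\noindent\emph{Case 3: $u^*\ne0$ and $\Pi Q\xi^*\ne0$.}
Near $\xi^*$, the set $S'$ is given in $E$ by the regular constraint $\varphi\le0$. As
$\xi^*\ne\zeta$, there is a unique $\mu>0$ with $\xi^*-\zeta+\mu\Pi Q\xi^*=0$. Let $E_1$
be the orthogonal complement of $E_0\cap\ker Q$ in $E_0$. The range of $\Pi Q$ lies in
$E_1$, so $T:=\Pi Q|_{E_1}$ is a self-adjoint map of $E_1$. With $\gamma:=\Pi Q\zeta$ we
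have
\begin{equation}\label{eq:kkt}
\xi^*-\zeta\in E_1,\qquad (\mathrm{Id}+\mu T)(\xi^*-\zeta)=-\mu\gamma .
\end{equation}
Put $\rho:=\dim E_1$ and $\chi(s):=\det(\mathrm{Id}+sT)$, so that $\chi(0)=1$ and
$\deg\chi\le\rho$. Since $Q$ maps $E_1$ injectively into $\R g\times U$, we have
$\rho\le k+2$. Moreover,
\begin{equation}\label{eq:full}
\rho=k+2\quad\Longrightarrow\quad \dim U=k+1~\text{ and }~Q(E_1)=\R g\times U .
\end{equation}

Suppose first that $\chi(\mu)\ne0$. Define
\[
\xi(s):=\zeta-s(\mathrm{Id}+sT)^{-1}\gamma,\qquad \psi(s):=\chi(s)^2\varphi(\xi(s)).
\]
By \eqref{eq:kkt}, $\xi^*=\xi(\mu)$, $\psi(\mu)=0$ and $\gamma\ne0$. The derivative of
$\varphi(\xi(s))$ at $0$ is $-2\|\gamma\|^2$, so $\psi$ is not identically zero. By
Cramer's rule, $\chi(s)\xi(s)$ is a polynomial of degree at most $\rho$. Hence $\psi$ is
a polynomial of degree at most $2\rho$, which suffices if $\rho\le k+1$. If $\rho=k+2$,
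then \eqref{eq:full} provides $\delta\in E_1$ with $Q\delta=Q\zeta$. Then
$\gamma=T\delta$ and
\[
\xi(s)=(\zeta-\delta)+(\mathrm{Id}+sT)^{-1}\delta,\qquad Q(\zeta-\delta)=0 .
\]
Consequently $\psi(s)=\varphi\bigl(\chi(s)(\mathrm{Id}+sT)^{-1}\delta\bigr)$, which has
degree at most $2(\rho-1)=2k+2$. In both situations, one root extraction of degree
$2k+2$ gives $\mu$, and hence $\xi^*$.

Suppose now that $\chi(\mu)=0$. If $\rho=k+2$, then by \eqref{eq:full} some nonzero
$u\in U$ satisfies $Bu=0$. The vector $(0,u)$ lies in $E_0$ and is fixed by $\Pi Q$, so
$1$ is an eigenvalue of $T$ and we may divide $\chi$ by $1+s$. Thus, whatever the value
of $\rho$, a root extraction of degree $k+1$ gives $\mu$. On $\ker(\mathrm{Id}+\mu T)$
we have $\varphi(\delta)=-\|\delta\|^2/\mu$, whereas $\varphi\ge0$ wherever
$\langle g,x\rangle=0$. So this kernel is one-dimensional. Therefore \eqref{eq:kkt}
confines $\xi^*$ to a line, on which $\varphi$ is a quadratic polynomial with negative
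leading coefficient. Since $\varphi(\xi^*)=0$, one square root gives $\xi^*$.

\medskip
The point $\xi^*$ and the number $\mu$ are defined by first-order formulas of bounded
length. By Theorem~\ref{th:ren}, we can decide with $O(1)$ operations which case occurs
and which roots must be taken. Returning to the original coordinates costs $O(p+q)$.
This proves (2). Statement (3) follows, because the root extractions are the only steps
that enlarge the field, and equations of degree at most four are solvable by radicals.
\end{proof}

\begin{remark}
For $k=N=0$ and $S=\LL_{p,q}$, Case~3 gives $u^*=w/(1+\mu)$. Thus $\mu$ is the parameter
$\lambda$ in the main theorem of \cite{FGN}. For $K=\{0\}$ and $g=0$ no root is needed.
In particular, the projection onto the box-constrained monotone cone cut by a
hyperplane, considered in \cite{WD}, is found exactly with $O(p)$ operations.
\end{remark}

The order $p+q+N$ is optimal, because the output has $p+q$ coordinates and a correct
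projection cannot be returned without reading every $b_i$. The next theorem shows that
the degree is optimal as well.

\begin{theorem}\label{th:sharp}
For every $k\ge0$ there are a rational point and an intersection of some $\LL_{p,q}$
with $k$ rational hyperplanes such that a coordinate of the projection has degree
exactly $2k+2$ over $\mathbb Q$. For $k\ge2$ they can be chosen so that this coordinate
is not expressible by radicals.
\end{theorem}

\begin{proof}
For $k=0$, the projection of $(0,(1,1))$ onto $\LL_{1,2}$ has first coordinate
$\sqrt2/2$. Let $k\ge1$ and $p=q=k+1$. For parameters
$\omega=(\omega_0,\dots,\omega_{k+1})$ take
\[
z_i:=(k+1)(k+1-i)\quad(1\le i\le k),\qquad z_p:=\omega_0,\qquad
w:=(\omega_1,\dots,\omega_{k+1}),
\]
and the hyperplanes $x_i=z_i+iu_i$, $1\le i\le k$. Put $a_0:=-1$, $a_i:=1+i^2$ for
$1\le i\le k$, and $a_{k+1}:=1$. These numbers are distinct. On the intersection of the
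hyperplanes, the squared distance to $(z,w)$ is, up to a constant,
\begin{equation}\label{eq:obj}
(x_p-\omega_0)^2+\sum_{i=1}^{k+1}(a_iu_i^2-2\omega_iu_i).
\end{equation}
Let $\mathcal O$ be the nonempty open set of all $\omega\in(0,1)^{k+2}$ with
$\omega_0^2<\sum_{i\ge1}\omega_i^2/a_i^2$. For $\omega\in\mathcal O$, the intermediate
value theorem gives $\mu\in(0,1)$ with
\begin{equation}\label{eq:sec}
\sum_{i=1}^{k+1}\frac{\omega_i^2}{(\mu+a_i)^2}=\frac{\omega_0^2}{(\mu-1)^2}.
\end{equation}
The point with $u_i=\omega_i/(\mu+a_i)$ and $x_p=\omega_0/(1-\mu)$ satisfies the
Karush--Kuhn--Tucker conditions for minimising the convex function \eqref{eq:obj}
subject to $\|u\|\le x_p$. Since $0<u_i<1$ and $x_p=\|u\|<k+1$, the inequalities
$x_1\ge\dots\ge x_p$ also hold. So this point is the projection.

Clearing denominators in \eqref{eq:sec} shows that $\mu$ is a root of
\[
\Phi(s):=\sum_{i=0}^{k+1}c_i\Phi_i(s),\qquad \Phi_i(s):=\prod_{j\ne i}(s+a_j)^2,
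\]
where $c_0=-\omega_0^2$ and $c_i=\omega_i^2$ for $i\ge1$. The polynomials $\Phi_i$ have
degree $2k+2$. Evaluation at the points $-a_i$ shows that they are linearly independent
and have no common zero. With $\sigma:=1/(s+a_0)$ we have
\[
\Phi_0/\Phi_i=1+2(a_i-a_0)\sigma+(a_i-a_0)^2\sigma^2\qquad(i=1,2).
\]
This is a nonsingular linear system for $(\sigma,\sigma^2)$. Hence the map
$s\mapsto(\Phi_0:\dots:\Phi_{k+1})$ is birational onto its image, which is an
irreducible nondegenerate curve of degree $2k+2$ in $\mathbb P^{k+1}$.

By Harris's uniform position theorem \cite{Har80}, the monodromy group of the generic
hyperplane section of an irreducible nondegenerate complex projective curve is the full
symmetric group. This group equals the corresponding Galois group \cite{Har79}. Thus,
for indeterminate $c_i$, the Galois group of $\Phi$ over $\mathbb C(c)$ is
$\mathfrak S_{2k+2}$. For indeterminate $\omega_i$, the extension
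$\mathbb C(\omega)/\mathbb C(c)$ is abelian. So the group of $\Phi$ over
$\mathbb C(\omega)$, and therefore over $\mathbb Q(\omega)$, contains the commutator
subgroup $\mathfrak A_{2k+2}$.

By Hilbert's irreducibility theorem, the rational values of $\omega$ at which the Galois
group is preserved are dense in $\R^{k+2}$; see \cite[Chapter~3]{Serre}. Choose one in
$\mathcal O$. Since $\mathfrak A_{2k+2}$ is transitive, $\mu$ has degree $2k+2$, and
$\mathbb Q(x_p)=\mathbb Q(\mu)$. For $k\ge2$ the group $\mathfrak A_{2k+2}$ is not
solvable, so $x_p$ is not expressible by radicals.
\end{proof}

\section{An application to portfolio optimisation}\label{sec:app}
The mean-absolute deviation model of \cite{FGN} has $p$ periods and $q$ assets. If its
scaling factor $\eta>0$ is regarded as given, its feasible set is
\[
\{(x,u)\in\LL_{p,q}:~\langle e,u\rangle=\eta\}.
\]
Here $u/\eta$ is the vector of portfolio weights, and $x$ lists the bounds on the
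deviations in reverse order of time. This is the case $k=1$ of Theorem~\ref{th:main}.
Each projection required by a projected gradient or proximal point method therefore
costs $O(p+q)$ operations and can be written in radicals. The same holds if short sales
are forbidden for some or all assets and each $x_i$ has its own bounds, because these
constraints are absorbed by $K$ and $X$.

Constraints of bounded rank arise from factor models. Suppose that the returns in $N$
stress scenarios are $\Lambda f^1,\dots,\Lambda f^N$, where
$\Lambda\in\R^{q\times r}$ contains the loadings on a fixed number $r$ of factors and
$f^j\in\R^r$. The loss limits $\langle f^j,\Lambda^\top u\rangle\ge-b_j$ and the budget
equation form a system of rank at most $r+1$. Hence the exact projection costs
$O(p+q+N)$ operations, and its algebraic degree is at most $2r+4$, however many
scenarios are imposed.

\section{Final remarks}\label{sec:fin}
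We have extended the reduction of \cite{FGN} from the MESOC and its dual to their
intersections with polyhedra of bounded rank, with optimal order of running time and
optimal algebraic degree. The bounds count exact real operations. The implied constant
grows rapidly with $k$, and we do not claim that the algorithm is faster in practice
than iterative methods. A bound polynomial in $k$ as well would decide the feasibility
of arbitrary linear programs with polynomially many real operations, which is Smale's
ninth problem \cite{Smale}. Arbitrary nonzero bounds on all coordinates of $u$ are not
covered, since the formula for $u$ in \eqref{eq:xvp} requires $K$ to be a cone. We do
not know whether linear time is possible with such bounds.

\begin{thebibliography}{99}

\bibitem{FGN}
Ferreira~OP, Gao~Y, N\'emeth~SZ. Reducing the projection onto the monotone extended
second-order cone to the pool-adjacent-violators algorithm of isotonic regression.
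arXiv:2102.02040. 2021.

\bibitem{FN}
Ferreira~OP, N\'emeth~SZ. How to project onto extended second order cones. J Global
Optim. 2018;70(4):707--718.

\bibitem{GNS}
Gao~Y, N\'emeth~SZ, Sznajder~R. The monotone extended second order cone and mixed
complementarity problems. arXiv:2103.04830. 2021.

\bibitem{BC}
Best~MJ, Chakravarti~N. Active set algorithms for isotonic regression; a unifying
framework. Math Programming. 1990;47:425--439.

\bibitem{Davis}
Davis~D. An $O(n\log(n))$ algorithm for projecting onto the ordered weighted $\ell_1$
norm ball. arXiv:1505.00870. 2015.

\bibitem{LiLi}
Li~Q, Li~X. Fast projection onto the ordered weighted $\ell_1$ norm ball.
arXiv:2002.05004. 2020.

\bibitem{RC}
Roth~J, Cui~Y. On $O(n)$ algorithms for projection onto the top-$k$-sum sublevel set.
arXiv:2310.07224. 2023.

\bibitem{WD}
Wu~H, Ding~L. Efficient projection onto the intersection of structured polyhedra and a
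hyperplane. arXiv:2612.08427. 2026.

\bibitem{Meg}
Megiddo~N. Linear programming in linear time when the dimension is fixed. J ACM.
1984;31(1):114--127.

\bibitem{Dyer}
Dyer~ME. On a multidimensional search technique and its application to the Euclidean
one-centre problem. SIAM J Comput. 1986;15(3):725--738.

\bibitem{MT}
Megiddo~N, Tamir~A. Linear time algorithms for some separable quadratic programming
problems. Oper Res Lett. 1993;13(4):203--211.

\bibitem{NPT}
Norton~CH, Plotkin~SA, Tardos~\'E. Using separation algorithms in fixed dimension.
J Algorithms. 1992;13(1):79--98.

\bibitem{AF}
Agarwala~R, Fern\'andez-Baca~D. Weighted multidimensional search and its application to
convex optimization. SIAM J Comput. 1996;25(1):83--99.

\bibitem{FZ}
Frederickson~GN, Zhou~S. Optimal parametric search for path and tree partitioning.
arXiv:1711.00599. 2017.

\bibitem{FB}
Fern\'andez-Baca~D. Multi-parameter minimum spanning trees. In: LATIN 2000. Lecture
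Notes in Computer Science, Vol.~1776. Berlin: Springer; 2000.

\bibitem{OvL}
Overmars~MH, van Leeuwen~J. Maintenance of configurations in the plane. J Comput System
Sci. 1981;23(2):166--204.

\bibitem{More}
Mor\'e~JJ. Generalizations of the trust region problem. Optim Methods Softw.
1993;2:189--209.

\bibitem{Moreau}
Moreau~JJ. D\'ecomposition orthogonale d'un espace hilbertien selon deux c\^ones
mutuellement polaires. C R Acad Sci Paris. 1962;255:238--240.

\bibitem{FP}
Facchinei~F, Pang~JS. Finite-dimensional variational inequalities and complementarity
problems. Vol.~I. New York: Springer; 2003.

\bibitem{Ren}
Renegar~J. On the computational complexity and geometry of the first-order theory of the
reals. Part~I. J Symbolic Comput. 1992;13(3):255--299.

\bibitem{NN}
N\'emeth~AB, N\'emeth~SZ. How to project onto the monotone nonnegative cone using pool
adjacent violators type algorithms. arXiv:1201.2343. 2012.

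\bibitem{Har80}
Harris~J. The genus of space curves. Math Ann. 1980;249:191--204.

\bibitem{Har79}
Harris~J. Galois groups of enumerative problems. Duke Math J. 1979;46(4):685--724.

\bibitem{Serre}
Serre~JP. Topics in Galois theory. 2nd ed. Wellesley (MA): A K Peters; 2008.

\bibitem{Smale}
Smale~S. Mathematical problems for the next century. Math Intelligencer.
1998;20(2):7--15.

\end{thebibliography}
\end{document}
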